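\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Defn}{Definition}
\newtheorem{Prop}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse-CFR: solving extensive games with imperfect information\\ in time independent of the deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual regret minimization (CFR) and its sampled and lazy variants solve two-player zero-sum games in a time that is at least linear in the number of information sets. In games such as poker, that number is the size of the betting tree multiplied by the number of card combinations. We show that the second factor can be removed. Our algorithm, Sparse-CFR, estimates the value and plays an $\epsilon$-optimal strategy in a time that does not depend on the number of cards, which may be infinite. The cards must be independent up to a bounded density. No smoothness, ordering or abstraction of the payoffs is assumed. With $R$ rounds of dealing, the time is $\epsilon^{-2R-2}$ times a factor that is polynomial in the size of the betting tree for fixed $R$. We then prove that the exponent $2R+2$ is optimal for every $R$: on a fixed betting tree, every algorithm needs $\epsilon^{-2R-2}/\mathrm{polylog}(1/\epsilon)$ payoff queries, either to estimate the value or to choose the first move.
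\end{abstract}

\section{Introduction}

Two-player zero-sum extensive games with imperfect information are usually solved by counterfactual regret minimization (CFR) \citep{zinkevich}. The cost of traversing the game tree has motivated many variants. Monte Carlo CFR samples a part of the tree in each round \citep{lanctot}. Lazy-CFR, due to Zhou et al.~\citep{zhou}, postpones the update of an information set (infoset) until enough reach probability has accumulated there. On balanced trees it touches about $\sqrt{|\cI|}$ of the $|\cI|$ infosets per round.

Cheaper rounds have not led to a total time below $|\cI|$. The guarantee for Lazy-CFR needs about $\sqrt{|\cI|}/\epsilon^2$ rounds, so the product is again $|\cI|/\epsilon^2$. For learning from trajectories, a linear dependence on $|\cI|$ is known to be necessary \citep{bai,fiegel}. Larger games are handled by abstraction or function approximation, and the error then depends on how well the chosen approximation fits the game.

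Planning with perfect information does not have this limitation. The sparse sampling algorithm of Kearns, Mansour and Ng \citep{kmn} acts near-optimally in a time that is independent of the number of chance outcomes. Its argument fails when information is private. An infoset has no value of its own: the right action with one hand depends on how the opponent plays all of its hands, and this depends in turn on how we play all of ours.

In this paper we prove a sparse sampling theorem for imperfect information and determine its exact exponent. We consider games given by a betting tree with $B$ edges and by $R$ stages in which private and public cards are dealt (Defn.~\ref{def:game}). The class includes Leduc and Texas hold'em with decks of any size, and Liar's Dice. Our results are the following.

\begin{itemize}
\item \textbf{Upper bound (Thm.~\ref{thm:upper}).} Sparse-CFR estimates the value and plays an $\epsilon$-optimal strategy in time $C\epsilon^{-2R-2}$, where $C$ depends only on the betting tree and its division into stages. For the balanced trees of \citep{zhou}, $C=B^{O(1)}R^{O(R)}$, and $C=\tilde O(B^{5/2})$ if $R$ and the branching factor are constants. The guarantee holds against every opponent in the original game.
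\item \textbf{Lower bound (Thm.~\ref{thm:lower}).} For every $R$, on a binary betting tree of depth $2R+1$, each of the two tasks requires $\epsilon^{-2R-2}/\mathrm{polylog}(1/\epsilon)$ payoff queries. This holds even if the algorithm chooses the cards in its queries.
\end{itemize}

For the upper bound we define a run of CFR in which every infoset, for every possible hand and board, receives a sample in every round. The regret of this run does not depend on the deck. We never carry the run out. We evaluate only the part that the current decision depends on. That part is small because all hands share the same sampled opponents, and because lazy updates let one sampled board serve for many rounds.

The lower bound shows that private information has a real cost. For nested expectations of fixed depth, such as optimal stopping problems, multilevel Monte Carlo reduces the exponent of nested sampling to $2+o(1)$ \citep{syed}. No such reduction is possible here. With one binary move, a player can shift the opponent's belief by about $\epsilon$ in about $\epsilon^{-2}$ directions at once. Evaluating that move can require about $\epsilon^{-2}$ subgames, each solved to nearly full accuracy.

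Sec.~\ref{sec:pre} fixes the model. Sec.~\ref{sec:lazy} defines the run and bounds its regret, and Sec.~\ref{sec:alg} turns it into an algorithm. Sec.~\ref{sec:lower} gives the lower bound, and Sec.~\ref{sec:related} discusses related work and limitations.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Extensive games with cards}

\begin{Defn}[Card game]\label{def:game}
A \emph{betting tree} is a finite rooted tree with $B$ edges. Each decision node $h$ has a player $P(h)\in\{1,2\}$, an action set $\cA(h)$ and a stage in $[R]$. The root has stage $1$, every other decision node has the stage of its parent or the next one, and every stage occurs. A \emph{deal}
\[
d=(c_2,\dots,c_R;\ s^1_1,\dots,s^1_R;\ s^2_1,\dots,s^2_R;\ \omega)
\]
consists of independent random \emph{cards} with values in arbitrary measurable spaces. At a node $h$ of stage $r$, player $i$ knows $h$, the public cards $c_{\le r}$ and its private cards $s^i_{\le r}$. Nobody sees $\omega$. At a leaf $z$ the payoffs are given by a measurable function $u^1(z,d)=-u^2(z,d)\in[-1,1]$.
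\end{Defn}

An algorithm knows the betting tree. Drawing a card, querying $u^1(z,d)$ and performing an arithmetic operation each take unit time.

A behavioral strategy maps what the player knows, measurably, to a distribution over actions. A strategy is a privately randomized behavioral strategy. We write $u^i(x^i,x^{-i})$ for the expected payoff and $\val$ for the value of the game to player~1. For infinite decks, the existence of the value follows from Thm.~\ref{thm:regret}. A strategy is \emph{$\epsilon$-optimal} if it guarantees the player's value up to $\epsilon$ against every opponent. Throughout, $\epsilon\le 1$.

\paragraph{Dependent cards.} Suppose that the true law of the deal has a computable density $f\le\kappa$ with respect to a product law. Replacing $u$ by $fu$ preserves the expected payoff of every strategy profile, so our upper bound applies with $\epsilon/\kappa$ in place of $\epsilon$. For Texas hold'em, draw the nine cards with replacement. They are distinct with probability above $0.48$, so $\kappa<2.1$, and $\kappa$ decreases as the deck grows. The density may also depend on $z$, which covers signals whose law depends on earlier moves.

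\paragraph{Hidden moves.} A hidden choice among $A$ actions can be written as a public move added, modulo $A$, to a uniform private card. A public card in the first stage can be handled by adding one stage at the start.

\subsection{Counterfactual regret and lazy update}

Fix the cards. For a behavioral strategy $x$ of player $i$, let $\pi^i_x(h)$ be the product of the probabilities of $i$'s actions on the path to $h$.

A \emph{block} is a maximal connected set of decision nodes of one stage, that is, one betting round. We write $U$ both for a block and for its top node. Let $D(U)$ be the largest number of nodes of $U$ on one path, and put
\[
\mu(U)=D(U)\,\max_{i,x}\sum_{h\in U,\ P(h)=i}|\cA(h)|\,\pi^i_x(h\mid U),
\]
where $\pi^i_x(h\mid U)$ counts only the actions from the top of $U$ to $h$. Let $\mu_r$ be the maximum of $\mu(U)$ over the blocks of stage $r$. Let $\mu$ be the same quantity for the set of all decision nodes. In the notation of \citep{zhou}, $\mu\le\xi AD$, with $\xi$ computed on the betting tree alone. In particular $1\le\mu_r\le\mu\le B^2$.

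Regret matching (RM) \citep{blackwell,hart} plays in proportion to the positive part of the cumulative regret vector, and plays uniformly if that part is zero. With \emph{lazy update} \citep{zhou}, time is divided into intervals called segments, and the strategy changes only between segments. Suppose that each regret vector $\rho_t$ is orthogonal to the strategy of round $t$. Then the sum over a segment is orthogonal to the positive part of the earlier cumulative regret. Expanding the squared norm gives, for every distribution $x$,
\begin{equation}\label{eq:rm}
\sum_t\ip{x}{\rho_t}\le\Big\|\Big[\sum_t\rho_t\Big]_+\Big\|_2\le\Big(\sum_{\text{segments }S}\Big\|\sum_{t\in S}\rho_t\Big\|_2^2\Big)^{1/2}.
\end{equation}

\section{Lazy sampling and regret upper bound}\label{sec:lazy}

In this section we define a run of CFR on all infosets and ignore the cost of computing it. Set
\[
T=\lceil 128\mu/\epsilon^2\rceil,\qquad \theta_r=\frac{\epsilon^2}{64R^2\mu_r},
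\]
and draw independent deals $d_1,\dots,d_T$. In round $t$, every hand of a player is trained against the single hand that the opponent holds in $d_t$.

\subsection{Tables}

A \emph{table} plays one betting round with one board. It consists of a block $U$ of some stage $r$, public cards $c_{\le r}$, a \emph{seed} and, if $r>1$, a parent table. The parent belongs to the block above $U$ and has the public cards $c_{<r}$.

A seed for $U$ has $T$ independent entries. For each block $U'$ directly below $U$, an entry contains fresh cards $(c_{r+1},s^1_{r+1},s^2_{r+1})$ and a fresh seed for $U'$. The $k$-th entry thus defines a table for each $U'$. We call it a $k$-th \emph{sampled child}, and say that the two private cards are \emph{attached} to it.

Every table runs through all rounds $t=1,\dots,T$. It has a strategy $\sigma_t(h,s)$ for every $h\in U$ and every sequence $s$ of $r$ private cards of the player $P(h)$. These strategies are defined by the following four rules.

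\begin{enumerate}
\item \textbf{Reach.} Let $\pi_t^{-i}(h)$ be the product of the probabilities of the opponent's actions from the root of the betting tree to $h$. Here the opponent holds its cards in $d_t$ and uses the round-$t$ strategies of the table and its ancestors.

\item \textbf{Segments.} A segment that starts in round $t_0$ ends in the first round $t$ such that
\begin{equation}\label{eq:segment}
\sum_{t'=t_0}^{t}\pi^{-i}_{t'}(U)\ \ge\ 1+\theta_r\sum_{t'<t_0}\pi^{-i}_{t'}(U)\qquad\text{for some } i\in\{1,2\},
\end{equation}
or in round $T$ if there is no such $t$.

\item \textbf{Values.} Let $t$ lie in the $k$-th segment. The value $v^i_t(h,s)\in[-1,1]$ for player $i$ holding $s$ is defined on $U$ and on the children of its nodes.
\begin{itemize}
\item If $h\in U$, it is the average of $v^i_t(ha,s)$ under the round-$t$ strategy at $h$. Player $i$ holds $s$ and the opponent holds its cards in $d_t$.
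\item If $h$ is a leaf, it is $u^i(h,d)$, where $d$ is $d_t$ with the public cards and $i$'s private cards of stages at most $r$ replaced by $c_{\le r}$ and $s$.
\item If $h$ is the top of a block $U'$ below $U$, it is the value $v^i_t(h,(s,s^i_{r+1}))$ in the $k$-th sampled child for $U'$, where $s^i_{r+1}$ is attached to that child.
\end{itemize}

\item \textbf{Updates.} For $h\in U$ with $P(h)=i$, put
\[
\rho_t(h,s)(a)=\pi_t^{-i}(h)\big(v^i_t(ha,s)-v^i_t(h,s)\big).
\]
Then $\sigma_t(h,s)$ is the RM strategy for the sum of these vectors over the segments that ended before round $t$.
\end{enumerate}

The strategies of round $t$ use only earlier rounds, so the rules define all tables by induction on $t$. The same induction gives the following property.

\begin{Prop}\label{prop:causal}
Fix the public cards of a table. The index $k$ of the segment that contains $t$ is determined by $d_{<t}$ and by the strategies of the table's ancestors before round $t$. The table's strategies $\sigma_1,\dots,\sigma_t$ are determined by these data and by the first $k-1$ entries of its seed.
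\end{Prop}

To obtain strategies for the game, draw an independent seed for every block $U$. For any public cards, the \emph{real table} of $U$ has this seed, and its parent is the real table of the block above. A table takes values only from its sampled children, so a real table has no influence on its ancestors.

The real tables define a behavioral profile $\sigma_t$ of the whole game, which is independent of $d_t$. Let $\bar\sigma^i$ be the strategy that privately draws the deals, the seeds and a uniform $\tau\in[T]$, and then plays $\sigma^i_\tau$.

\subsection{Regret upper bound}

\begin{Thm}\label{thm:regret}
For each player $i$ and every strategy $x$ of that player,
\[
u^i(x,\bar\sigma^{-i})\le\E\,u^i(\sigma_\tau)+\epsilon/2 .
\]
Consequently the game has a value, $|\E u^1(\sigma_\tau)-\val|\le\epsilon/2$, and $\bar\sigma^1,\bar\sigma^2$ are $\epsilon$-optimal.
\end{Thm}

The proof moves down the tree one stage at a time. Fix $i$. Let $x_t$ be either one fixed behavioral strategy $x$ for all $t$, or $x_t=\sigma^i_t$ for all $t$. Independently of everything else, draw \emph{real cards}, namely the public cards and the private cards of player $i$. We evaluate the real tables at these cards and omit the cards from the notation. Put $p_t(h)=\pi^i_{x_t}(h)\pi_t^{-i}(h)$. These are the reach probabilities of a random path in the betting tree.

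For $r\in[R+1]$, let $Z_{<r}$ be the set of leaves whose parent has stage less than $r$, and define
\[
H_{r,t}=\sum_{z\in Z_{<r}}p_t(z)\,v^i_t(z)+\sum_{U\text{ of stage }r}p_t(U)\,v^i_t(U).
\]
Here $v^i_t(z)$ comes from the real table that contains the parent of $z$, and $v^i_t(U)$ comes from the real table of $U$. For $r\in[R]$, define $H'_{r,t}$ like $H_{r+1,t}$, except that each $v^i_t(U)$ comes from the current sampled child of the real table above $U$.

\begin{Lem}\label{lem:exchange}
Conditionally on the deals and on the seeds of the real tables of stages less than $r$, the difference $H'_{r,t}-H_{r+1,t}$ has mean zero. For $r=1$ we may also condition on the entries of the root seed that precede the segment containing $t$.
\end{Lem}

\begin{proof}
Consider the term of a block $U'$ directly below a block $U$ of stage $r$. By Property~\ref{prop:causal}, the conditioning fixes the index $k$ of the current segment in the real table of $U$, once we also fix the real cards of stages at most $r$. Condition further on the first $k-1$ entries of the seed of that table. This fixes its strategies and those of its ancestors up to round $t$, and it fixes $p_t(U')$.

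The $k$-th sampled child and the real table of $U'$ now have the same ancestors. Each has a fresh public card and a fresh seed, and each is evaluated at a fresh private card. Their round-$t$ values therefore have the same conditional law.
\end{proof}

\begin{Lem}\label{lem:pathwise}
If $x_t=\sigma_t^i$, then $H'_{r,t}=H_{r,t}$. If $x_t=x$, then $\sum_{r,t}(H'_{r,t}-H_{r,t})\le\epsilon T/2$ for all cards and seeds.
\end{Lem}

\begin{proof}
Sum $\sum_a p_t(ha)v^i_t(ha)-p_t(h)v^i_t(h)$ over the nodes $h$ of stage $r$. The opponent's nodes contribute zero, so
\[
H'_{r,t}-H_{r,t}=\sum_{h\text{ of stage }r,\ P(h)=i}\pi^i_{x_t}(h)\,\ip{x_t(h)}{\rho_t(h)} .
\]
The first claim follows because $\ip{\sigma_t(h)}{\rho_t(h)}=0$.

For the second, let $M_h=\sum_t\pi_t^{-i}(h)$, and let $h$ be a node of player $i$ in a block $U$ of stage $r$. By Eq.~\eqref{eq:segment}, the sum of $\pi^{-i}_t(h)\le\pi^{-i}_t(U)$ over one segment is at most $2+\theta_rM_U$. Also $|\rho_t(h)(a)|\le2\pi_t^{-i}(h)$. Hence Eq.~\eqref{eq:rm} gives
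\[
\sum_t\ip{x(h)}{\rho_t(h)}\le 2\sqrt{|\cA(h)|M_h}\,\big(\sqrt2+\sqrt{\theta_rM_U}\big).
\]
We sum with weights $\pi^i_x(h)$ and apply Cauchy--Schwarz, following \citep{zhou}. Since $p_t$ describes a random path, $\sum_{h\in U}\pi^i_x(h)M_h\le D(U)\,\pi^i_x(U)M_U$. Therefore
\[
\sum_{h\in U,\ P(h)=i}\pi^i_x(h)\sqrt{|\cA(h)|M_h}\ \le\ \pi^i_x(U)\sqrt{\mu_rM_U}.
\]
In the same way, the sum over all nodes of player $i$ is at most $\sqrt{\mu T}$. A path enters at most one block of each stage, so $\sum_{U\text{ of stage }r}\pi^i_x(U)M_U\le T$. The total is thus at most
\[
2\sqrt{2\mu T}+\sum_{r=1}^R2\sqrt{\theta_r\mu_r}\;T\le\epsilon T/4+\epsilon T/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:regret}]
It suffices to treat a behavioral strategy $x$. The profile $\sigma_t$ is independent of $d_t$ and of the real cards. At each leaf, the deal assembled from these two sources has the product law. Hence $\E H_{R+1,t}=\E u^i(x_t,\sigma_t^{-i})$.

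The quantity $H_{1,t}$ does not depend on $x_t$. The two lemmas with $x_t=\sigma^i_t$ give $\E H_{1,t}=\E u^i(\sigma_t)$. With $x_t=x$ they give $\sum_t\E[H_{R+1,t}-H_{1,t}]\le\epsilon T/2$, which is the stated inequality.

Thus $\bar\sigma^1$ guarantees at least $\E u^1(\sigma_\tau)-\epsilon/2$, and $\bar\sigma^2$ concedes at most $\E u^1(\sigma_\tau)+\epsilon/2$. Since $\epsilon$ is arbitrary, the value exists, and it lies between these two numbers.
\end{proof}

The opponent cannot see the samples, so we only had to compare with strategies that are independent of them. This is why the proof needs no union bound over hands or strategies.

\section{Sparse-CFR}\label{sec:alg}

Alg.~\ref{alg:main} plays exactly the strategy $\bar\sigma^i$. It computes a quantity of Sec.~\ref{sec:lazy} only when that quantity is needed.

\begin{algorithm}[h]
\caption{Sparse-CFR, for player $i$}\label{alg:main}
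\begin{algorithmic}[1]
\STATE Draw deals $d_1,\dots,d_T$ and a uniform round $\tau\in[T]$.
\FORALL{blocks $U$ that the play enters}
\STATE Observe the cards $c_{\le r},s^i_{\le r}$ of its stage $r$, and create the real table of $U$ with a fresh seed.
\STATE At each node $h\in U$ that is reached and has $P(h)=i$, evaluate $\sigma_\tau(h,s^i_{\le r})$ recursively by rules 1--4, storing every intermediate result. Draw an action from it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To estimate the value, the algorithm uses the root table and outputs
\[
\hat V=\frac1T\sum_{t=1}^Tv^1_t\big(\text{root},\,s^1_1(d_t)\big),
\]
where $s^1_1(d_t)$ is the first private card of player 1 in $d_t$.

\begin{Thm}\label{thm:upper}
In every card game, Sparse-CFR plays an $\epsilon$-optimal strategy, and $\E|\hat V-\val|\le3\epsilon$. One complete play, or the computation of $\hat V$, takes time
\[
O\Big(\epsilon^{-2R-2}\cdot RB\mu^2\prod_{r=1}^{R-1}\big(300R^2\mu_r\ln(4\mu)\big)\Big).
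\]
\end{Thm}

\begin{proof}
Optimality is Thm.~\ref{thm:regret}, and the error of $\hat V$ is bounded in Appendix~\ref{app:value}. We count the work.

\emph{Segments.} Let $M^i$ be the sum of $\pi_t^{-i}(U)$ over the segments completed so far. A segment that ends by Eq.~\eqref{eq:segment} multiplies $1+\theta_rM^i$ by at least $1+\theta_r$ for some $i$. Moreover $1+\theta_rM^i\le1+\theta_rT\le4\mu$. So a table of stage $r$ has at most $N_r=1+(4/\theta_r)\ln(4\mu)$ segments, and
\[
N_r+1\le300R^2\mu_r\ln(4\mu)/\epsilon^2 .
\]

\emph{Tables.} For each block directly below it, a table of stage $r$ has at most $N_r$ sampled children in use, and at most one real child during a play. So at most $\prod_{r<R}(N_r+1)$ tables are used for any one block.

\emph{Hands.} Consider a table of stage $r$. Call a sequence of $r$ private cards \emph{relevant} if it has the following form for some $j\in[r]$. Its first $j$ cards are the player's cards in one of $d_1,\dots,d_T$ or in the actual play. Its other cards are those attached to the tables of stages $j+1,\dots,r$ on the way to this table. There are at most $R(T+1)$ relevant sequences for each player.

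The algorithm starts from relevant sequences, and the rules never leave them. Indeed, the opponent always holds a prefix of its cards in some $d_t$, and the player's own sequence is extended only by attached cards.

Given the results for parents and children, one round for one table and one relevant sequence takes time proportional to the number of edges leaving the nodes of the block. The total is $O\big(RBT^2\prod_{r<R}(N_r+1)\big)$.
\end{proof}

As an example, take a full $A$-ary betting tree with alternating players, as in \citep{zhou}, and let the stages begin at fixed depths. A block of depth $k$ has $\mu(U)\le2kA^{1+k/2}$. For constant $A$ and $R$, the time is therefore $\tilde O(B^{5/2})\,\epsilon^{-2R-2}$. For arbitrary $A\ge2$ and $R$ it is $B^{O(1)}R^{O(R)}\epsilon^{-2R-2}$, where we use $(\ln 4\mu)^R\le4\mu R^R$.

\section{Query lower bound}\label{sec:lower}

A linear dependence on $B$ is unavoidable, as a single decision among $B$ actions shows. We now show that the dependence on $\epsilon$ in Thm.~\ref{thm:upper} is tight up to logarithmic factors.

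\begin{Thm}\label{thm:lower}
Fix $R\ge1$. There is a binary betting tree of depth $2R+1$ with $R$ stages such that, for all sufficiently small $\epsilon$ and suitable known finite decks, each of the following tasks requires
\[
\epsilon^{-2R-2}\big/\big(\ln(1/\epsilon)\big)^{O(R^2)}
\]
adaptive payoff queries in the worst case:
\begin{enumerate}
\item estimating the value within $\epsilon$ with probability at least $2/3$;
\item drawing the first move of an $\epsilon$-optimal strategy.
\end{enumerate}
All private cards in these games are dealt in the first stage.
\end{Thm}

We use two published facts, in which $c_0,c_1>0$ are absolute constants.

\begin{itemize}
\item[(F1)] For every even $\ell\ge2$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ that have the same moments up to order $\ell$ and satisfy $\E_{\nu_1}|y|-\E_{\nu_0}|y|\ge c_0/\ell$. This is \citep[Lemma~1]{cailow} together with Bernstein's theorem on the polynomial approximation of $|y|$.
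\item[(F2)] If $K\ge n$ and $2\le k+1\le c_1n/\ln K$, there are vectors $\phi_1,\dots,\phi_K\in\{\pm n^{-1/2}\}^n$ such that the Gram matrix of any $k+1$ of them has all eigenvalues in $[1/2,2]$ \citep[Theorem~5.2]{baraniuk}.
\end{itemize}

\subsection{The construction}

Constants may depend on $R$. A quantity is \emph{negligible} if it is $o(\epsilon^m)$ for every $m$. Put
\[
\ell=2\lceil\ln(1/\epsilon)\rceil,\quad \lambda=1/\ell,\quad K=\lceil\epsilon^{-8}\rceil,\quad g_0=10\epsilon,\quad \alpha_r=4\ell g_{r-1}/c_0,\quad g_r=\ell\alpha_r,
\]
\[
n=\Big\lfloor\frac{\lambda^2}{16\alpha_R^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{c_1n}{\ln K}\Big\rfloor-1,\qquad Q=\Big\lfloor\frac{k\lambda^2}{8\alpha_R^2}\Big\rfloor .
\]
Then $\alpha_R=\epsilon\ell^{O(R)}$, both $n$ and $k$ are $\epsilon^{-2}/\ell^{O(R)}$, and $Q\ge2kn$. Fix vectors as in (F2). Changing their signs preserves (F2), and random signs give $\E\|\sum_j\pm\phi_j\|^2=K$. So we may assume $\|\sum_j\phi_j\|\le\sqrt K$.

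Let $\varsigma_r=1$ for $r<R$ and $\varsigma_R=-1$. Mix the two laws of (F1) and scale them by $\alpha_r$. The quantity $\frac12\E|y|$ then ranges over an interval of length at least $2g_{r-1}$, whose midpoint we call $\beta_r$. For every $v\in[-g_{r-1},g_{r-1}]$ we obtain a symmetric law $\nu_{r,v}$ on $[-\alpha_r,\alpha_r]$ with
\begin{equation}\label{eq:tune}
\tfrac12\E_{\nu_{r,v}}|y|=\beta_r-\varsigma_rv .
\end{equation}
The first $\ell$ moments of $\nu_{r,v}$ do not depend on $v$. For $v$ outside the interval, put $\nu_{r,v}=\nu_{r,0}$.

\paragraph{Labels.} We give a label $v_p$ to every sequence $p$ over $[K]$ of length at most $R$. The root label is $v_\emptyset=\pm10\epsilon$. For $p$ of length $r-1$, draw independently $w_p\sim N(0,4\alpha_r^2I_n)$ and $y_{p1},\dots,y_{pK}\sim\nu_{r,v_p}$, and set
\begin{equation}\label{eq:label}
v_{pj}=\ip{w_p}{\phi_j}+y_{pj}.
\end{equation}
For $p$ of length $R$ and $\omega\in[K]$, draw independently $X(p,\omega)\sim N(v_p,\lambda^2)$. The array $X$ is the only unknown part of the game.

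\paragraph{The game.} The cards are uniform $G_1,\dots,G_R\in\{\pm1\}^n$ and uniform $j_1,\dots,j_R,\omega\in[K]$. In the first stage, player 1 receives $(G_1,\dots,G_{R-1},j_R)$ and player 2 receives $G_R$. The moves are $b_0,a_1,b_1,\dots,a_R,b_R\in\{\pm1\}$, in this order.
\begin{itemize}
\item Player 2 chooses $b_0$.
\item For $r<R$, player 1 chooses $a_r$. Then stage $r+1$ begins with the public card $j_r$, and player 2 chooses $b_r$.
\item For $r=R$ the roles are reversed. Player 2 chooses $a_R$ and player 1 chooses $b_R$.
\end{itemize}
Let $\chi_r$ be the indicator of $b_0=\dots=b_r=1$. The payoff of player 1 is the truncation to $[-1,1]$ of
\begin{equation}\label{eq:payoff}
u=\sum_{r=1}^R\chi_{r-1}\big(\varsigma_r\beta_r+\lambda a_rb_r\ip{G_r}{\phi_{j_r}}\big)+\chi_RX(j_1\dots j_R,\omega).
\end{equation}

The move $a_r$ can cancel the term $\ip{w_p}{\phi_j}$ in Eq.~\eqref{eq:label} for all $j$ at once. The value is then governed by $\E|y_{pj}|$, which encodes $v_p$. For an algorithm, however, the same term hides $y_{pj}$ until about $k$ of the labels have been found. The next two subsections prove these two statements.

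\subsection{The value reveals the root label}

\begin{Lem}\label{lem:value}
Except with negligible probability over the construction, the following hold. Player 1 has a strategy that earns at least $v_\emptyset\Pr[b_0=1]-O(\epsilon^2)$ against every opponent, and $\val=\min(0,v_\emptyset)+O(\epsilon^2)$.
\end{Lem}

\begin{proof}
Let $e_{pj}$ be the sign of $y_{pj}$, chosen at random if $y_{pj}=0$. For $p$ of length $r-1$, define
\[
\psi_p=\frac1K\sum_je_{pj}\phi_j,\qquad
\zeta_p=\frac1K\sum_j\Big(\varsigma_r\beta_r-v_p+\frac{v_{pj}}2-\varsigma_r\frac{|y_{pj}|}2\Big).
\]
We apply Gaussian tail bounds, Hoeffding's inequality, Eq.~\eqref{eq:tune} and $\|\sum_j\phi_j\|\le\sqrt K$, with a union bound over $\epsilon^{-O(R)}$ events. Except with negligible probability, we have $|v_p|\le g_{|p|}$, $\|w_p\|\le\lambda$, $|X(p,\omega)|\le1/4$ and
\[
\|\psi_p\|,\quad|\zeta_p|,\quad\Big|\frac1K\sum_\omega X(p,\omega)-v_p\Big|\ \le\ \epsilon^3
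\]
wherever these quantities are defined. Fix such an outcome.

Since $\sum_r\beta_r\le1/4$, truncation changes $u$ by at most $\sum_r[\lambda|\ip{G_r}{\phi_{j_r}}|-1/(2R)]_+$. This bound does not depend on the moves, and its mean is negligible by Hoeffding's inequality. So we may ignore the truncation.

Write $p=j_1\dots j_{r-1}$ and $j=j_r$. Using $\chi_r=\chi_{r-1}(1+b_r)/2$, Eq.~\eqref{eq:payoff} telescopes to
\[
u=\chi_0v_\emptyset+\sum_{r=1}^R\chi_{r-1}\Delta_r+\chi_R\big(X(j_1\dots j_R,\omega)-v_{j_1\dots j_R}\big),
\]
where
\[
\Delta_r=\varsigma_r\beta_r-v_p+\frac{v_{pj}}2+b_r\Big(\ip{\lambda a_rG_r+w_p/2}{\phi_j}+\frac{y_{pj}}2\Big).
\]
Nobody sees $\omega$, so the last term of $u$ has mean $O(\epsilon^3)$ under every profile.

We now define an \emph{honest} rule for each move. The honest rule for $b_r$ with $r\ge1$ is $b_r=-\varsigma_re_{pj}$. For $a_r$, consider the vectors $\E[f(G)G]$ with $f:\{\pm1\}^n\to[-1,1]$ odd. They form a compact convex set with support function $\E|\ip{G}{x}|$. This is at least $\|x\|/\sqrt3$, by H\"older's inequality and $\E\ip Gx^4\le3\|x\|^4$. So the set contains $-w_p/(2\lambda)$. Take the corresponding $f$, and play $a_r=1$ with probability $(1+f(G_r))/2$. Because $f$ is odd,
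\begin{equation}\label{eq:cancel}
\E[\lambda a_rG_r\mid a_r]=-w_p/2\qquad\text{for both values of }a_r .
\end{equation}

Let one player be honest and the other arbitrary. There are two cases for each $r$.

\emph{The honest player chooses $a_r$.} The opponent learns about $G_r$ only through $a_r$. By Eq.~\eqref{eq:cancel}, the inner product in $\Delta_r$ has mean zero given everything that the opponent knows when choosing $b_r$. Moreover, $j_r$ is independent of $(\chi_{r-1},p)$. For $r<R$ it is dealt later. For $r=R$ it belongs to player 1, while the honest $b_0,\dots,b_{R-1}$ depend only on public cards. Averaging over $j_r$ gives
\[
\varsigma_r\E[\chi_{r-1}\Delta_r]\ \ge\ \varsigma_r\E[\chi_{r-1}\zeta_p]\ \ge\ -\epsilon^3 .
\]
Here $\varsigma_r=1$ exactly when the honest player is player 1.

\emph{The honest player chooses $b_r$.} Now $j_r$ is independent of $(\chi_{r-1},p,a_r,G_r)$. It is either dealt later, or is a private card that the honest player has not yet used. The average of $\Delta_r$ over $j_r$ is $\zeta_p-\varsigma_r\ip{\lambda a_rG_r+w_p/2}{\psi_p}$. This is $O(\epsilon^2)$, since $\lambda\sqrt n\le1/\epsilon$.

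In both cases the honest player loses at most $O(\epsilon^2)$ on the term $\chi_{r-1}\Delta_r$. This proves the claim for player 1. If player 2 is honest and plays $b_0=1$ exactly when $v_\emptyset<0$, it concedes at most $\min(0,v_\emptyset)+O(\epsilon^2)$.
\end{proof}

\subsection{Few queries do not reveal the root label}

\begin{Lem}\label{lem:hide}
Let $p$ have length $r-1$. Suppose that a randomized algorithm adaptively makes either
\begin{itemize}
\item[(a)] at most $k$ exact observations of labels $v_{pj}$, or
\item[(b)] when $r=R$, at most $Q$ observations of labels $v_{pj}$, each with fresh $N(0,\lambda^2)$ noise.
\end{itemize}
For any two values of $v_p$, the laws of its transcript have total variation distance at most $\delta=K\big(\sum_{m>\ell}1/m!\big)^{1/2}$, which is negligible.
\end{Lem}

We prove this lemma in Appendix~\ref{app:hide}.

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
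A payoff query can be answered from one entry of $X$. Let $q_r=k^{R-1-r}Q$ for $0\le r<R$. Consider an algorithm that reads at most $q_r$ entries of $X$ below a sequence $p$ of length $r$. Let $\delta_r$ be the supremum of the total variation distance between its transcripts, over all such algorithms and all pairs of values of $v_p$. Lem.~\ref{lem:hide}(b) gives $\delta_{R-1}\le\delta$.

For $r<R-1$, we simulate the algorithm as follows. The first $q_{r+1}$ reads below each child $pj$ are answered as if its label were $0$. If another read below $pj$ occurs, we observe $v_{pj}$ exactly. From then on we answer from the conditional law given this label and the earlier answers below $pj$. The simulation observes at most $k$ labels, so Lem.~\ref{lem:hide}(a) applies to it.

Given the labels $v_{pj}$, the data below different children are independent. Switch the children from true answers to simulated answers, one at a time. A switch changes only the law of the first $q_{r+1}$ answers of that child, and the rest of the experiment acts on that child as a randomized algorithm. So each switch costs at most $\delta_{r+1}$. Therefore $\delta_r\le\delta+2K\delta_{r+1}$, and $\delta_0\le(3K)^R\delta$ is negligible.

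On the other hand, each task in the theorem distinguishes $v_\emptyset=10\epsilon$ from $v_\emptyset=-10\epsilon$ with constant advantage. For the first task, Lem.~\ref{lem:value} shows that the two values are $O(\epsilon^2)$ and $-10\epsilon+O(\epsilon^2)$. For the second, the same lemma shows that an $\epsilon$-optimal strategy of player 2 has $\Pr[b_0=1]\le0.1+o(1)$ in the first case and $\Pr[b_0=1]\ge0.9-o(1)$ in the other. Both tasks therefore need more than
\[
q_0=k^{R-1}Q\ \ge\ 2k^Rn\ =\ \epsilon^{-2R-2}/\ell^{O(R^2)}
\]
queries.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{CFR and sampling.} Lazy update, the idea of ending a segment according to accumulated reach, and the reach-weighted Cauchy--Schwarz argument come from \citep{zhou}. We let the threshold grow with the accumulated reach, and we use the segments to save samples of the board. Chance sampling goes back to \citep{zinkevich,lanctot}. Johanson et al.~\citep{johanson} sample the public cards and the opponent's hand while updating all of a player's own hands. Our run samples in the same way, but it is defined on every board and is evaluated only on demand.

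Solving subgames during play is the subject of \citep{burch,lisy,deepstack}. Those methods enumerate hands or have guarantees that depend on the number of infosets. Other recent work studies the optimal regret and the convergence of regret matching \citep{fan,zhang,nguyen}, or speeds up a traversal \citep{li}.

\paragraph{Bounds that do not depend on the size of the game.} Sampling the opponent gives a sublinear algorithm for matrix games \citep{gk}, whose time is still linear in the number of actions. For Bayesian games, Peng and Rubinstein \citep{peng} obtain a number of rounds that is independent of the number of types, but each round updates every type.

Sparse sampling \citep{kmn} has been extended to single-agent problems with continuous observations under a bounded likelihood ratio \citep{lim}, and particle approximations of the hidden state have been applied to games \citep{becker}. Simulating a global iteration locally is a standard idea in sublinear algorithms \citep{parnas}, as is solving a dense problem on a sample \citep{ggr}. We know of no earlier algorithm for multi-round games with private cards on both sides and arbitrary bounded payoffs whose time is independent of the deck.

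The moment-matching priors in our lower bound come from the estimation of nonsmooth functionals \citep{lepski,cailow}. The masking by a signalling move and its composition across stages are, to our knowledge, new.

\paragraph{Limitations.} We have not determined the best exponent of $B$. The density bound $\kappa$ is large when one hand nearly determines the other, and our bound gives little in that case. The results are theoretical, and we report no experiments. For hold'em, $R=4$ gives the exponent $10$, so the worst-case bound is not practical for a deck of $52$ cards. By Thm.~\ref{thm:lower}, a smaller exponent requires assumptions beyond those of Defn.~\ref{def:game}.

\appendix

\section{The value estimate in Thm.~\ref{thm:upper}}\label{app:value}

Take $i=1$, and let $x$ be a strategy that guarantees $\val-\eta$, where $\eta>0$ is arbitrary. We treat its private randomness as part of the real cards. A bar denotes conditional expectation given the deals and the root seed. Lem.~\ref{lem:exchange} gives $\bar H'_{r,t}=\bar H_{r+1,t}$ for $r\ge2$, so
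\[
T\hat V=\underbrace{\Big(T\hat V-\sum_t\bar H_{1,t}\Big)}_{E_1}
+\underbrace{\sum_t(\bar H'_{1,t}-\bar H_{2,t})}_{E_2}
+\underbrace{\sum_t\bar H_{R+1,t}}_{E_3}
-\sum_{r,t}(\bar H'_{r,t}-\bar H_{r,t}).
\]
The last sum is at most $\epsilon T/2$ by Lem.~\ref{lem:pathwise}. We bound the other three terms.

The function $v^1_t(\text{root},\cdot)$ depends only on the root seed and $d_{\le t}$, and it does not use the card $s_1^1(d_t)$. Its average over that card is $\bar H_{1,t}$. So $E_1$ is a sum of $T$ martingale differences of variance at most $1$, and $\E|E_1|\le\sqrt T$.

At the root, $\pi_t^{-i}(U)=1$. The segments of the root table are therefore deterministic and have length at most $2+\theta_1T$. Given the deals, the part of $E_2$ from the $k$-th segment depends only on the first $k$ entries of the root seed. By Lem.~\ref{lem:exchange}, it has mean zero given the first $k-1$ entries. Each round contributes at most $2$ in absolute value. Hence $\E|E_2|\le2\sqrt{(2+\theta_1T)T}$.

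The variable $\bar H_{R+1,t}\in[-1,1]$ depends only on the root seed and $d_{\le t}$. Its mean given the root seed and $d_{<t}$ is the payoff of $x$ against some strategy of player 2, and so is at least $\val-\eta$. Thus $E_3$ is at least $T(\val-\eta)$ plus a martingale of variance at most $T$.

Letting $\eta\to0$, we obtain
\[
\E[\val-\hat V]_+\ \le\ \frac\epsilon2+\frac{2+2\sqrt2}{\sqrt T}+2\sqrt{\theta_1}\ \le\ \frac{5\epsilon}4 .
\]
Finally, $\E\hat V=\E u^1(\sigma_\tau)\le\val+\epsilon/2$ by Thm.~\ref{thm:regret} and its proof. Therefore
\[
\E|\hat V-\val|=\E[\hat V-\val]+2\,\E[\val-\hat V]_+\le3\epsilon .
\]

\section{Proof of Lem.~\ref{lem:hide}}\label{app:hide}

Write $\alpha=\alpha_r$ and omit the index $p$. Let $\nu,\nu'$ be the laws of the $y_j$ under the two values of $v_p$. We replace $\nu$ by $\nu'$ in one coordinate at a time, and show that each replacement costs at most $\delta/K$.

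Fix the coordinate $j_0$, the other $y_j$ and the coins of the algorithm, and treat $y=y_{j_0}$ as a parameter. We may assume that the number of observations is fixed, and in case (a) that no label is observed twice.

\paragraph{The likelihood ratio.} A transcript determines the sequence of indices that were observed. Its density equals its density in the nonadaptive experiment with these indices. In that experiment the observations are jointly Gaussian with a covariance matrix $\Sigma$. This matrix is nonsingular, by (F2) in case (a) and because of the noise in case (b). The parameter shifts the mean by $ye$, where $e$ is the indicator vector of the observations of $j_0$. So the likelihood ratio against $y=0$ is
\[
\exp\big(yZ-y^2J/2\big),\qquad J=e^\top\Sigma^{-1}e,
\]
where $Z$ and $J$ are functions of the transcript.

\paragraph{The information is at most $\alpha^{-2}$.} Write the observations as an affine function of independent standard Gaussians. Then $J$ is the least squared norm of a shift of these Gaussians that moves the observations by $e$. We exhibit such a shift.

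In case (a), let $S$ consist of $j_0$ and the observed indices. In case (b), let $n_j$ be the number of observations of $j$, and let $S$ consist of $j_0$ and the indices with $n_j>Q/k$. In both cases $|S|\le k+1$. By the lower eigenvalue bound in (F2), there is a vector $x$ with $\|x\|^2\le2$ and $\ip{x}{\phi_j}=\mathbf 1[j=j_0]$ for all $j\in S$.

Shifting $w$ by $x$ costs $\|x\|^2/(4\alpha^2)\le1/(2\alpha^2)$, which settles case (a). In case (b) we must also shift the noise of the observations outside $S$, at a cost of
\[
\frac1{\lambda^2}\sum_{j\notin S}n_j\ip x{\phi_j}^2
\ \le\ \frac{Q}{k\lambda^2}\max_{|S'|=k}\sum_{j\in S'}\ip x{\phi_j}^2
\ \le\ \frac{4Q}{k\lambda^2}\ \le\ \frac1{2\alpha^2}.
\]
The first inequality uses $n_j\le Q/k$ for $j\notin S$ and $\sum_jn_j\le Q$. The second uses the upper eigenvalue bound in (F2). Hence $J\le\alpha^{-2}$ for every transcript.

\paragraph{Matching moments.} Append to the transcript one more observation with law $N\big(y\sqrt{\alpha^{-2}-J},1\big)$. This cannot decrease the total variation distance. With $\gamma=y/\alpha$, the likelihood ratio becomes $\exp(\gamma W-\gamma^2/2)$ for a statistic $W$. Under $y=0$ this ratio has mean one for every real $\gamma$, so $W$ is standard Gaussian.

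Expand $\exp(\gamma W-\gamma^2/2)=\sum_m\mathrm{He}_m(W)\gamma^m/m!$. The Hermite polynomials $\mathrm{He}_m$ are orthogonal, with $\E\,\mathrm{He}_m(W)^2=m!$. Under $\nu$ and $\nu'$ we have $|\gamma|\le1$, and the moments of $\gamma$ agree up to order $\ell$. By Cauchy--Schwarz, the total variation distance is at most
\[
\frac12\,\E\Big|\sum_{m>\ell}\frac{\mathrm{He}_m(W)}{m!}\big(\E_\nu\gamma^m-\E_{\nu'}\gamma^m\big)\Big|
\ \le\ \Big(\sum_{m>\ell}\frac1{m!}\Big)^{1/2}=\frac\delta K .
\]
Finally, $\delta=K\ell^{-\Omega(\ell)}$ is negligible. \qed

\end{document}
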